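# From Energy to Rank: The Exact Capacity of Attention in Deep Hypergraph Reaction–Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hypergraph Neural Reaction–Diffusion (HNRD) keeps the Dirichlet energy positive at every depth. Energy can stay positive while all feature channels become proportional, so this leaves open how many independent features survive. We answer that question for HNRD with self-loops. Each connected hypergraph has a *rank capacity* $r$, determined by invariant cones in exterior powers. Above width $r$, every attention mechanism with bounded scores drives every input exponentially toward rank at most $r$. At each width up to $r$, a single weight-tied MLP keeps an open set of inputs uniformly full rank forever. When the lower bound on attention weights is small, we compute $r$ for all graphs on $n$ nodes: it is $1$ for paths, $2$ for cycles, $n-2$ for other bipartite graphs, and $n-1$ otherwise. For hypergraphs of bounded degree and hyperedge size, it is $n-O(1)$ except on path and cycle graphs. One hyperedge with two private nodes gives $r=n-1$ under an explicit condition. At capacity $n-1$, positive diffusion realizes, up to scale, every orientation-preserving linear map of the transverse space, including the backward heat flow.

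## I. Introduction

Deep message passing tends to erase the differences between nodes. Zhou et al. [1] describe this effect on hypergraphs as dissipation of the component transverse to the null mode. Their model, HNRD, adds a reaction term that drives the transverse energy to a positive level. The purpose is to retain node-discriminative information at arbitrary depth.

Energy alone does not measure that information, and recent work argues for rank instead [3], [4]. The distinction matters for HNRD, whose reaction multiplies all transverse channels by one scalar. With frozen attention, the model is a continuous power iteration, and generically only one direction survives. Any further direction has to be preserved by the attention.

It is not clear that attention can do this. Its weights are positive, each diffusion step contracts, and attention is known not to prevent oversmoothing in unnormalized networks [5]. In HNRD, moreover, the scores come from one local function that receives neither the depth nor a node identifier.

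We show that attention can preserve nearly all directions, and we characterize exactly how many. It does so by varying the diffusion periodically, so that different directions take turns decaying fastest. The only obstruction is an invariant cone in an exterior power.

Our contributions are the following.

- We define the rank capacity $r$ and prove exponential collapse to rank at most $r$, for all inputs and all bounded scores (Theorem 3).
- We prove that $r$ is attained by the autonomous HNRD architecture, on an open set of inputs and also for its Euler layer (Theorems 4 and 5).
- We compute the capacity of every graph, and of every bounded-degree hypergraph with bounded hyperedges up to an additive constant (Theorems 6 and 7).
- We give a higher-order condition for full capacity, with explicit constants. Any connected hypergraph meets it after two nodes are added (Theorem 8).

The HNRD layer is unchanged. We add a singleton hyperedge at each node of the input, a common preprocessing step [6] that is not part of the analysis in [1].

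## II. Related Work

### A. Oversmoothing and Rank Collapse

Incidence-level diffusion was developed in [2], and [1] added the reaction term and proved the energy bounds. Convergence to consensus under graph attention is proved in [5], [7]. These results do not determine what remains after the consensus component is removed and the rest is rescaled. Rank collapse is established for linear networks and certain nonnegative networks in [3], [4].

There are also positive results. Residual connections and batch normalization can retain several directions in linearized networks [8]. Layer normalization with suitable value matrices admits equilibria of any rank [9]. HNRD has no value matrices and does not reinject its input. Like PairNorm [10], it normalizes by a single scalar. To our knowledge, the rank that attention alone can sustain has not been determined before.

### B. Positivity and Bilinear Control

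Tridiagonal and cyclic cooperative systems preserve orthants in exterior powers [11], [12]. Mallory et al. [13] classified the graphs whose exterior powers are balanced signed graphs, obtaining paths, cycles and bipartite graphs. These are the obstructions in Theorem 6. We show that no further obstruction exists, even among arbitrary convex cones. With weights of arbitrary sign, local linear rules are known to compute every map of positive determinant [14]. Our weights are positive.

The algebraic framework is the flag type of a semigroup [15], which Castelani et al. [16] relate to invariant cones and controllability. Theorem 4 is a case of that theory. We include a direct proof using ideas of Bonatti, Díaz and Pujals [17] and Benoist [18]. The ideas of time-varying decentralized gains and generically nonsingular controls come from [19] and [20]. The new steps are the strong positivity lemma, the realization by one autonomous local score, and the computation of the capacity.

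## III. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected hypergraph on $n\ge4$ nodes. Its hyperedges are distinct, have unit weight, and satisfy $2\le|e|<n$. Each node also carries a loop $\{v\}$, which is not listed in $\mathcal E$. Thus $d_v=1+|\{e\in\mathcal E:v\in e\}|$. Put

$$
D=\operatorname{diag}(d_v),\quad d_{\max}=\max_v d_v,\quad \phi=D^{1/2}\mathbf 1,\quad V=\phi^\perp,\quad m=n-1 .
$$

Let $\mathcal I=\{(e,v):v\in e\in\mathcal E\}$. The nonzero rows of the hypergraph gradient are the *generators*

$$
g_{(e,v)}=D^{-1/2}\big(\mathbf 1_v-\mathbf 1_e/|e|\big)\in V .
$$

For $U\subseteq\mathcal V$, let $V_U$ consist of the vectors of $V$ supported in $U$. The generators of $e$ sum to zero and span $V_e$. Singular values are written $\sigma_1\ge\sigma_2\ge\cdots$.

### A. Hypergraph Neural Reaction–Diffusion

Write $X\in\mathbb R^{n\times d}$ as $X=\phi c+Z$, where the columns of $Z$ lie in $V$. Throughout, rank refers to $Z$. Let $X_e$ be the mean of the rows $X_u$, $u\in e$. For a score function $\psi:\mathbb R^{2d}\to\mathbb R$ and $0<\varepsilon<1$, the attention is

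$$
s_{(e,v)}=\psi(X_v,X_e),\qquad 
a_{(e,v)}=(1-\varepsilon)\frac{\exp s_{(e,v)}}{\sum_{e'\ni v}\exp s_{(e',v)}}+\frac{\varepsilon}{d_v},
$$

where the sum includes the loop. As in [1], an *MLP score* is $\psi=\mathrm{LeakyReLU}\circ\mathrm{MLP}$. The vector $a$ lies in the open convex set

$$
\mathcal A_\varepsilon=\Big\{a\in\mathbb R^{\mathcal I}:\ a_{(e,v)}>\frac{\varepsilon}{d_v},\ \ \sum_{e\in\mathcal E,\,e\ni v}a_{(e,v)}<1-\frac{\varepsilon}{d_v}\Big\}.
$$

Set $B(a)=\sum_i a_ig_ig_i^\top$, regarded as an operator on $V$ unless stated otherwise. The HNRD equation with energy level $\tau>0$ is

$$
\dot c=0,\qquad \dot Z=-B(a)Z+\big[R+\tanh(\tau-\|Z\|_F^2)\big]Z,\qquad R=\frac{\langle Z,B(a)Z\rangle_F}{\|Z\|_F^2}.\tag{1}
$$

As shown in [1], $u=\|Z\|_F^2$ satisfies $\dot u=2u\tanh(\tau-u)$. Trajectories are therefore bounded, and so are continuous scores along them. Since the bracket in (1) is a scalar,

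$$
Z(t)=\rho(t)\Phi(t)Z(0),\qquad \dot\Phi=-B(a(t))\Phi,\quad \Phi(0)=I,\quad \rho(t)>0.\tag{2}
$$

We call $a(\cdot)$ a *control* and $\Phi$ its *propagator*.

### B. The Diffusion Semigroup

Let $\mathcal S$ consist of all positive multiples of products

$$
e^{-t_pB(a_p)}\cdots e^{-t_1B(a_1)},\qquad t_j\ge0,\quad a_j\in\mathcal A_\varepsilon .
$$

A product is *regular* if its derivative with respect to $(a_1,\dots,a_p)$ has rank $m^2$. Let $\mathcal S^\circ$ consist of the positive multiples of regular products. Both sets act on the exterior powers $\wedge^kV$.

**Lemma 1.**

1. The maps $g_ig_i^\top$ have no common invariant subspace other than $0$ and $V$, and they generate the Lie algebra $\mathfrak{gl}(V)$.
2. The set $\mathcal S^\circ$ is nonempty, open and path connected, and $\mathcal S\mathcal S^\circ\mathcal S\subseteq\mathcal S^\circ$.
3. No proper nonzero subspace of $\wedge^kV$ is $\mathcal S$-invariant.

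Appendix A contains the proof.

## IV. A Dynamical-Systems View of Rank Collapse

**Definition 1.** A level $k\in\{1,\dots,m-1\}$ is *locked* if $\wedge^kV$ contains a closed convex $\mathcal S$-invariant cone other than $\{0\}$ and $\wedge^kV$. Cutting $\{1,\dots,m\}$ between $k$ and $k+1$ at each locked level gives intervals, called *blocks*. The *rank capacity* $r_\varepsilon$ is the size of the largest block.

By Lemma 1(3), such a cone contains no line and has nonempty interior. Decreasing $\varepsilon$ enlarges $\mathcal S$ and can only unlock levels. Hence $r_\varepsilon$ has a constant value $r_0$ for all sufficiently small $\varepsilon$.

An invariant cone need not force collapse, because a trajectory might travel along its boundary. The rank-one form of the generators excludes this.

**Lemma 2.** Let $\mathcal C\subset\wedge^kV$ be a cone as in Definition 1. For every measurable control with values in a compact subset of $\mathcal A_\varepsilon$, the map $\wedge^k\Phi(1)$ sends $\mathcal C\setminus\{0\}$ into the interior of $\mathcal C$.

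The argument is in Appendix B. It gives the upper half of our main result.

**Theorem 3.** Let $d>r_\varepsilon$. Let the scores in (1) be arbitrary bounded measurable functions of time, and let $Z(0)\ne0$. Then there are $C,\gamma>0$ such that

$$
\sigma_{r_\varepsilon+1}(Z(t))\le Ce^{-\gamma t},\qquad t\ge0 .
$$

Moreover, if $k$ is locked, the eigenvalues $\lambda_1\le\dots\le\lambda_m$ of $B(a)$ satisfy $\lambda_k<\lambda_{k+1}$ for every $a\in\mathcal A_\varepsilon$.

See Appendix C. The theorem covers every MLP score, and also attention that is nonlocal, depth dependent or equipped with memory.

## V. Attention That Attains the Capacity

### A. Theoretical Analysis

Inside a block, the decay rates can be made exactly equal.

**Theorem 4.** There are $P\in\mathcal S^\circ$ and a decomposition $V=\bigoplus_JV^J$ over the blocks, with $\dim V^J=|J|$, such that $P$ is a positive scalar on each $V^J$. Furthermore,

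$$
r_\varepsilon=n-1\iff \mathcal S^\circ=\mathrm{GL}^+(V).
$$

Appendix D gives the proof. At full capacity, for example, $e^{+tB(a)}$ is a positive multiple of a product of forward diffusions.

Theorem 4 prescribes a separate schedule for each incidence, and small errors in that schedule could accumulate. HNRD must generate and stabilize the schedule from its own features.

### B. Weight-Tied Scores and the Discrete Layer

Let $\mathcal M$ be the manifold of transverse states $Z$ with rank $d$ and $\|Z\|_F^2=\tau$.

**Theorem 5.** Let $2\le d\le r_\varepsilon$, and fix $\tau>0$ and $c$.

1. For some smooth $\psi$, equation (1) for $Z$ has an exponentially stable periodic orbit in $\mathcal M$.
2. There are an MLP score, a nonempty open set $\mathcal U\subset\mathbb R^{n\times d}$ and $\delta>0$ such that $\sigma_d(Z(t))\ge\delta$ for all $X(0)\in\mathcal U$ and all $t\ge0$. The same bound holds at every layer of the forward-Euler scheme, for every sufficiently small step size.
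3. If $r_\varepsilon=n-1$, the orbit can be chosen to pass arbitrarily close to any finitely many prescribed points of a component of $\mathcal M$. In this case, the union of the sets $\mathcal U$ over all MLP scores and all $\tau$ is dense in $\mathbb R^{n\times d}$.

The construction occupies Appendix E. The case $d=1$ is immediate from $\|Z\|_F^2\to\tau$. Theorems 3 and 5 therefore give a sharp threshold:

> HNRD can keep $d$ channels uniformly independent at infinite depth if and only if $d\le r_\varepsilon$.

## VI. The Capacity of Graphs and Hypergraphs

### A. Graphs

**Theorem 6.** Suppose every $e\in\mathcal E$ has two nodes. For all sufficiently small $\varepsilon$, the locked levels and the capacity are as follows.

| Graph | Locked levels | Capacity |
|---|---|---|
| path | all | $1$ |
| cycle | even $k$ | $2$ |
| any other bipartite graph | $k=n-2$ | $n-2$ |
| any other graph | none | $n-1$ |

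The listed levels are locked for every $\varepsilon$.

This is proved in Appendix F.

Oscillation is essential here. Consider a triangle with a pendant path. An eigenvector of $B(a)$ is determined by its eigenvalue and its entries at two nodes: the free end of the path and one outer node of the triangle. At a nonzero equilibrium of (1), all columns of $Z$ lie in one eigenspace. Every equilibrium thus has rank at most $2$, while stable cycles of rank $n-1$ exist.

### B. Hypergraphs

**Theorem 7.** Suppose all hyperedges have size at most $\nu$, and $\mathcal G$ is neither a path graph nor a cycle graph. Then

$$
r_0\ge n-2\nu^2d_{\max}.
$$

See Appendix G. For bounded $\nu$ and $d_{\max}$, the capacity is thus either at most $2$ or within a constant of $n$.

Call a node *private* to $e$ if it lies in no other member of $\mathcal E$. Let $\lambda_H>0$ be the smallest eigenvalue on $V$ of $L_H=\sum_ig_ig_i^\top$.

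**Theorem 8.** If a hyperedge $e$ has two private nodes and

$$
\varepsilon<\min\Big\{\frac{4}{|e|+4},\ \frac{8\lambda_H}{|e|\,d_{\max}}\Big\},
$$

then $r_\varepsilon=n-1$.

Appendix H contains the proof. The hypothesis forces $|e|\ge3$. In any connected hypergraph, the private pair can be supplied by adding one hyperedge made of an old node and two new ones. For bounded degrees, bounded $|e|$ and a spectral gap bounded below, the admissible $\varepsilon$ does not depend on $n$.

## VII. Conclusion

The reaction term of HNRD fixes the scale of the representation. The attention and the hypergraph decide its rank, and $r_\varepsilon$ is the exact limit. On bounded-degree structures other than path and cycle graphs, all but a bounded number of directions can survive, although this may require a representation that never converges.

These are existence results. We do not bound the period, the constant $\delta$ or the size of the MLP, and we do not show that training finds the orbits. Theorem 3 concerns the continuous model. For general hypergraphs, we characterize and bound the capacity but do not give a combinatorial formula. Finally, the loops cannot simply be dropped: without them, the weights of two private nodes are frozen, and their difference spans an invariant line.

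## Appendix A. Proof of Lemma 1

We use the following fact here and in Appendix E.

**Rank-one fact.** *Let $\mathfrak g\subseteq\mathfrak{gl}(W)$ be a Lie algebra, let $\beta\in W$, and put $L=\{\kappa\in W^*:\beta\kappa\in\mathfrak g\}$. If $L$ does not annihilate $\beta$, then $L\mathfrak g\subseteq L$.*

Indeed, $L$ is spanned by its elements with $\kappa\beta=1$. For such $\kappa$, the map $E=\beta\kappa$ is a projection, and for $A\in\mathfrak g$,

$$
\tfrac12\big([E,[E,A]]+[E,A]\big)=EA-EAE=\beta(\kappa A)-(\kappa A\beta)E .
$$

Hence $\kappa A\in L$.

(1) For distinct $u,v\in e$,

$$
\langle g_{(e,u)},g_{(e,v)}\rangle=\frac1{|e|}\Big(\frac1{|e|}\sum_{z\in e}\frac1{d_z}-\frac1{d_u}-\frac1{d_v}\Big).\tag{3}
$$

This is negative if $u$ has least degree in $e$. If $e$ and $e'$ share a node $u$, then $V_e\not\perp V_{e'}$, because $D^{-1/2}(\mathbf 1_u-\mathbf 1_v)$ and $D^{-1/2}(\mathbf 1_u-\mathbf 1_{v'})$ have positive inner product for $v,v'\neq u$. So the non-orthogonality graph of the generators is connected. The generators also span $V$.

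A nonzero invariant subspace is not orthogonal to some $g_i$. It therefore contains $g_i$, and then every generator. Now apply the rank-one fact to the generated Lie algebra with $\beta=g_i$. The space $L$ is nonzero and invariant, so $L=V^*$. As the $g_i$ span $V$, the algebra is $\mathfrak{gl}(V)$.

(2) Since $\mathcal A_\varepsilon$ is open, the $B(a)$ generate $\mathfrak{gl}(V)$. For a family of vector fields of full Lie rank, some composition of forward flows has full rank as a function of the times [21]. Varying $t_j$ has the same effect as rescaling $a_j$, so a regular product exists.

Regularity is an open condition and submersions are open maps, so $\mathcal S^\circ$ is open. Adding factors preserves regularity. Every element of $\mathcal S$ is joined to $I$ within $\mathcal S$. Hence any $P,Q\in\mathcal S^\circ$ are both joined to $PQ$ within $\mathcal S^\circ$.

(3) An invariant subspace is invariant under $\mathfrak{gl}(V)$, which acts irreducibly on $\wedge^kV$. ∎

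## Appendix B. Proof of Lemma 2

Let $E_i$ be the derivation of $\wedge^kV$ induced by $g_ig_i^\top/\|g_i\|^2$. It is the orthogonal projection onto $g_i\wedge(\wedge^{k-1}V)$, so $E_i^2=E_i$. Let $U(t,t')$ be the propagator of the given control on $\wedge^kV$.

Suppose the conclusion fails. Then $\eta U(1,0)\omega=0$ for some $\omega\in\mathcal C\setminus\{0\}$ and some nonzero functional $\eta$ that is nonnegative on $\mathcal C$.

Add $\sum_iu_i(t)E_i$ to the infinitesimal generator, and let $F(u)$ be the resulting value of $\eta U(1,0)\omega$. For small $\|u\|_\infty$, the perturbed control still lies in a compact subset of $\mathcal A_\varepsilon$. Its propagator is then a limit of elements of $\mathcal S$, so $F(u)\ge0$. The Dyson expansion is $F=\sum_qF_q$, where

$$
F_q(u)=\sum_{i_1,\dots,i_q}\int_{t_1<\dots<t_q}K_{i_1\dots i_q}(t)\prod_ju_{i_j}(t_j)\,dt,
$$

$$
K_{i_1\dots i_q}(t)=\eta\,U(1,t_q)E_{i_q}U(t_q,t_{q-1})\cdots E_{i_1}U(t_1,0)\,\omega .
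$$

The kernels are continuous, and the kernel of order zero vanishes.

Suppose $q\ge1$ is the least order of a nonzero kernel. By homogeneity, $F_q(u)\ge0$ for all bounded $u$. Fix indices $i_1,\dots,i_q$ and times $0<t_1<\dots<t_q<1$. Let $u$ consist of $q$ shrinking pulses, the $j$th having mass $\theta_j$ in component $i_j$ near $t_j$. Then

$$
F_q(u)\to\sum_{n_1+\dots+n_q=q}\ \prod_j\frac{\theta_j^{n_j}}{n_j!}\ \eta\,U(1,t_q)E_{i_q}^{n_q}\cdots E_{i_1}^{n_1}U(t_1,0)\,\omega .
$$

Because $E_i^2=E_i$, each term with some $n_j=0$ involves a kernel of lower order and vanishes. The limit is thus $K_{i_1\dots i_q}(t)\,\theta_1\cdots\theta_q$. It is nonnegative for all signs of the $\theta_j$, so the kernel vanishes. This contradicts the choice of $q$.

All kernels therefore vanish. Letting all $t_j\to0$, we find that $\eta U(1,0)$ annihilates every vector $E_{i_q}\cdots E_{i_1}\omega$ with $q\ge0$. These vectors span $\wedge^kV$ by Lemma 1(3). Hence $\eta=0$, a contradiction. ∎

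## Appendix C. Proof of Theorem 3

Bounded scores keep $a(t)$ in a compact convex set $\mathcal K\subset\mathcal A_\varepsilon$. Let $\Sigma$ be the set of time-one propagators of measurable controls in $\mathcal K$. It is compact, since these controls form a weak-* compact set on which the propagator is continuous.

Let $k$ be locked, with cone $\mathcal C$. By Lemma 2, $\wedge^k\Sigma$ maps the unit vectors of $\mathcal C$ into a compact subset of its interior. Birkhoff's theorem [22] states that a cone-preserving map whose image has Hilbert diameter $\Delta$ contracts the Hilbert metric by the factor $\tanh(\Delta/4)$. So for some $\vartheta<1$, every product $P$ of $j$ elements of $\Sigma$ maps $\mathcal C$ into a cone of angular diameter $O(\vartheta^j)$. Applying this to a basis contained in $\mathcal C$ gives

$$
\frac{\sigma_{k+1}(P)}{\sigma_k(P)}=\frac{\|\wedge^2(\wedge^kP)\|}{\|\wedge^kP\|^2}\le C\vartheta^j.\tag{4}
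$$

For a constant control, (4) gives $\lambda_k<\lambda_{k+1}$.

By [23, Theorem B], the uniform bound (4) on a compact set of invertible matrices implies that the shift cocycle over $\Sigma^{\mathbb Z}$ has a dominated splitting of index $k$. Extend our sequence of propagators arbitrarily into the past. We obtain a subspace $F_k\subset V$ of codimension $k$ such that

$$
\|\Phi(t)y\|/\|\Phi(t)x\|\to0\ \text{ exponentially, for all }y\in F_k,\ x\notin F_k.\tag{5}
$$

These subspaces are nested. Otherwise (5) would apply to some pair of vectors in both orders.

Set $F_0=V$ and $F_m=\{0\}$. Among $0$, $m$ and the locked levels, let $k$ be the largest index for which $F_k$ contains all columns of $Z(0)$. Let $k'$ be the next index. The space

$$
N=\{w\in\mathbb R^d:Z(0)w\in F_{k'}\}
$$

has codimension at most $k'-k\le r_\varepsilon$, and some column of $Z(0)$ lies outside $F_{k'}$. By (2), (5) and the min–max principle,

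$$
\sigma_{r_\varepsilon+1}(Z(t))\le\|Z(t)|_N\|\le Ce^{-\gamma t}\|Z(t)\|_F .
$$

The last factor is bounded. ∎

## Appendix D. Proof of Theorem 4

Write $\mu_1\ge\dots\ge\mu_m$ for the moduli of the eigenvalues of a matrix.

*Step 1: diagonalization.* For each $P\in\mathcal S^\circ$, there is a diagonalizable element of $\mathcal S^\circ$ with positive eigenvalues and the same equalities among the $\mu_j$. To see this, write each real Jordan block as a companion matrix. Move its roots slightly along their circle, preserving conjugation symmetry, to distinct points with arguments in $\pi\mathbb Q$. The perturbed matrix is in $\mathcal S^\circ$, and a suitable power has the required form.

Call an element of $\mathcal S^\circ$ *simple* if its eigenvalues are positive and distinct. Simple elements exist by a further perturbation. The *frame* of a simple element is its list of eigenlines, in decreasing order of eigenvalue.

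*Step 2: transitions.* If $P$ and $Q$ are simple, some element of $\mathcal S^\circ$ maps the frame of $P$ to that of $Q$.

Choose $U\in\mathcal S^\circ$ whose matrix between the two eigenbases has nonzero leading principal minors. Then $U=LHN$, where $H$ maps frame to frame, $L$ is unit lower triangular in the eigenbasis of $Q$, and $N$ is unit upper triangular in that of $P$. Both $L_j=Q^jL^{-1}Q^{-j}$ and $N_j=P^{-j}N^{-1}P^j$ tend to $I$. So for large $j$,

$$
Q^jHP^j=(L_jQ)\,Q^{j-1}UP^{j-1}\,(PN_j)\in\mathcal S^\circ .
$$

*Step 3: unlocked levels.* If $k$ is unlocked, some element of $\mathcal S^\circ$ has $\mu_k=\mu_{k+1}$.

Suppose not. Then for every $P\in\mathcal S^\circ$, the map $\wedge^kP$ has a real, simple, strictly dominant eigenvalue. This eigenvalue depends continuously on $P$ and is positive for squares. Since $\mathcal S^\circ$ is connected, it is always positive.

Fix $P\in\mathcal S^\circ$, and let $\lambda$ be this eigenvalue and $\omega\eta$ its spectral projection. For $Q\in\mathcal S$,

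$$
\lambda^{-2j}\wedge^k(P^jQP^j)\to\big(\eta(\wedge^kQ)\omega\big)\,\omega\eta .
$$

Positivity of the dominant eigenvalues forces $\eta(\wedge^kQ)\omega\ge0$. The closed convex cone generated by the orbit of $\omega$ is therefore invariant and contained in a half-space. So $k$ is locked, a contradiction.

*Step 4: permuting a frame.* Fix a simple $P$. The permutations of its frame induced by elements of $\mathcal S^\circ$ form a group $\Gamma$.

Let $k$ be unlocked. By Steps 1 and 3, some $Q_0\in\mathcal S^\circ$ is diagonal in a basis $b_1,\dots,b_m$, with positive nonincreasing entries whose $k$th and $(k+1)$th are equal. A small diagonal perturbation is simple with frame $(\mathbb Rb_l)_l$.

Multiply $Q_0$ by the rotation through $\pi/(2j)$ in the coordinates $b_k,b_{k+1}$. The rotation commutes with $Q_0$, and the product lies in $\mathcal S^\circ$ for large $j$. Its $j$th power exchanges these two lines and fixes the others. Composing with transitions from Step 2 shows that $(k\ \,k{+}1)\in\Gamma$.

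Hence some $H\in\mathcal S^\circ$ permutes the lines of each block $J$ in a single cycle. Let $V^J$ be their span. Then $H^{|J|}$ is scalar on $V^J$, so $H^{2\cdot m!}$ is a positive scalar on every $V^J$.

If there is only one block, then $I\in\mathcal S^\circ$. An open subsemigroup of the connected group $\mathrm{GL}^+(V)$ that contains $I$ is the whole group. Conversely, suppose $\mathcal S^\circ=\mathrm{GL}^+(V)$. For $0<k<m$, the average over $\mathrm{SO}(V)$ of any vector of $\wedge^kV$ is zero. This is impossible for a nonzero vector of an invariant closed convex cone containing no line, so no level is locked. ∎

## Appendix E. Proof of Theorem 5

Give the loops score zero. Then $s\mapsto a(s)$ is an analytic diffeomorphism from $\mathbb R^{\mathcal I}$ onto $\mathcal A_\varepsilon$. On $\mathcal M$, equation (1) is the analytic control system

$$
\dot Z=f(Z,s)=-(B-RI)Z,\qquad B=B(a(s)).
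$$

Put $\beta_j=\partial f/\partial s_j$. For $i=(e,v)$, define $O_i:V\to\mathbb R^2$ by

$$
O_ix=\Big(x_v,\ \frac1{|e|}\sum_{u\in e}x_u\Big)^\top .
$$

The argument of $\psi$ at incidence $i$ is $o_i=O_iZ+\text{const}\in\mathbb R^{2\times d}$.

The map $O_i$ has rank two, since $\mathbf 1_v,\mathbf 1_e,\phi$ are independent. Also $O_i\ne O_j$ for $i\ne j$, since no nonzero vector with coordinate sum zero is a multiple of $\phi$. We repeatedly use the following count: if $N$ is a linear map on $V$ of rank $p\le2$, the equation $NZ=\text{const}$ has codimension at least $pd$ in $\mathcal M$.

*Step 1: degenerate pairs.* Call $(Z,s)$ *degenerate* if $o_i=o_j$ for some $i\ne j$, if the two rows of some $o_i$ agree, or if $O_if=0$ for some $i$. This set is semialgebraic in $(Z,a)$. We show that it has codimension at least two.

The first two conditions have codimension at least $d\ge2$. The third says that $O_i(B-\lambda I)Z=0$ with $\lambda=R$.

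Suppose $O_iB\notin\mathbb RO_i$. Then $O_i(B-\lambda I)$ has rank two, except at finitely many $\lambda$ where it has rank one. The solutions $Z$, over all $\lambda$, have codimension at least $\min(2d-1,d)\ge2$.

The remaining $a$, for which $O_iB=\lambda O_i$ for some $\lambda$, lie in a proper linear subspace, by Lemma 1(1) and $m\ge3$. For them the condition is $(\lambda-R)O_iZ=0$. This has positive codimension in $Z$ unless $B$ is scalar. Finally, $B(a)$ is scalar only in codimension at least $m-1\ge2$, because the $g_ig_i^\top$ span a space of dimension at least $m$.

*Step 2: good pairs.* Call $(Z,s)$ *good* if, for all $i$ and $j$,

- (G1) both rows of $O_if$ are nonzero;
- (G2) $O_if$ and $O_i\beta_j$ are linearly independent.

Each condition is the nonvanishing of an analytic function. We show that good pairs are dense.

By Lemma 1(1), for generic $s$ a given row $\ell$ of $O_i$ is not a left eigenvector of $B$. The solutions of $\ell(B-\lambda I)Z=0$, over all $\lambda$, then have codimension at least $d-1$. This gives (G1).

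For (G2), put $B'=\partial B/\partial s_j$. Then $\beta_j=-(B'-R'I)Z$, where $R'$ is the Rayleigh quotient of $B'$. For generic $s$ we have $O_iB\notin\mathbb RO_i$, and we claim that $I,B,B'$ are generically independent. By analyticity, one example suffices.

The matrix $B'$ depends only on the scores at the node $v$ of $j$. When these are all very negative, it is nearly proportional to $g_jg_j^\top$, so it is not scalar. The generators at nodes other than $v$ still span $V$. Varying their scores therefore moves $B$ through a set of dimension at least $m\ge3$, which is not contained in $\operatorname{span}(I,B')$. This proves the claim.

Fix such an $s$. If (G2) fails, then

$$
O_i(\alpha B+\alpha'B'-\lambda I)Z=0,\qquad \lambda=\alpha R+\alpha'R',
$$

for some $[\alpha:\alpha':\lambda]\in\mathbb{RP}^2$. The matrix acting on $Z$ has rank two outside a proper algebraic subset, since it does at $[0:0:1]$. It vanishes at no more than one point, since $O_iB\notin\mathbb RO_i$. The points of rank two and rank one contribute sets of codimension at least $2d-2$ and $d-1$. A point of rank zero requires

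$$
\langle Z,(\alpha B+\alpha'B'-\lambda I)Z\rangle_F=0,
$$

which is a nontrivial equation by independence. So (G2) holds for generic $Z$.

*Step 3: a closed trajectory in general position.* Choose $Z_0\in\mathcal M$ with columns in a largest space $V^J$ of Theorem 4. The regular product in that theorem gives a closed trajectory through $Z_0$, of some period $T$. Its linearization is controllable on $[0,T]$, because $\mathrm{GL}(V)$ acts transitively on states of rank $d$.

Choose finitely many control variations on which the derivative of the endpoint map is onto. Approximate the control and these variations by their Fejér means. The endpoint maps on this finite-dimensional family converge in $C^1$. The inverse function theorem then gives a nearby closed trajectory $(\Gamma,s)$, with $s$ a trigonometric polynomial and with controllable linearization.

This trajectory is analytic in $t$. An adjoint solution that annihilates all $\beta_j(t)$ on an interval must therefore do so everywhere. Hence the linearization is controllable on every subinterval.

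Consequently, for $t\ne t'$ modulo $T$, the linearized system has periodic solutions with prescribed values $\delta Z(t)$, $\delta Z(t')$ and $\delta s(t)$. The variation $\delta s$ can be taken to be a trigonometric polynomial, since a continuous linear surjection onto a finite-dimensional space remains surjective on a dense subspace.

Fix $\delta_0>0$. By compactness, nearby closed trajectories whose controls have a sufficiently large bounded degree form a manifold on which

$$
(\Gamma,s)\mapsto(\Gamma(t),s(t))\qquad\text{and}\qquad(\Gamma,s)\mapsto(\Gamma(t),\Gamma(t'))
$$

are submersions, for all $t$ and all $t'$ at distance at least $\delta_0$ from $t$.

We now perturb twice. By Steps 1 and 2 and the first submersion, some nearby trajectory is never degenerate and is good at $t=0$. Its curves $o_i(\cdot)$ are immersed, differ at equal times, and avoid the diagonal $\{(x,x):x\in\mathbb R^d\}$. So for some $\delta_0>0$, we have $o_i(t)\ne o_j(t')$ whenever $(i,t)\ne(j,t')$ and $\operatorname{dist}(t,t')\le\delta_0$. These properties persist under small perturbations.

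Apply the second submersion at this trajectory, with this $\delta_0$. The equation $o_i(t)=o_j(t')$ has codimension at least $2d\ge4$, and there are only two time parameters. Almost every further small perturbation therefore removes all coincidences.

The $o_i$ are now disjoint embedded closed curves that avoid the diagonal. By analyticity, all but finitely many times in a period are good.

*Step 4: a stabilizing score.* Let $k_i(t)$ be any smooth periodic covectors with $k_i\dot o_i=\dot s_i$. Using disjoint tubular neighborhoods, choose a smooth $\psi$ that vanishes on the diagonal and satisfies

$$
\psi(o_i(t))=s_i(t),\qquad D\psi(o_i(t))=k_i(t).
$$

Then $\Gamma$ is a periodic orbit of (1). Its variational equation on $\mathcal M$ has matrix $\partial_Zf+\sum_i\beta_ik_iO_i$. Stability is decided by the induced equation on $W_t=T_{\Gamma(t)}\mathcal M/\mathbb R\dot\Gamma(t)$.

Fix one choice of the $k_i$. The other choices give the equations

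$$
\dot\xi=\Big(A_0(t)+\sum_i\beta_i(t)\kappa_i(t)\Big)\xi,\qquad 
\kappa_i(t)\in K_i(t)=\{kO_i:\ kO_i\dot\Gamma(t)=0\}\subseteq W_t^* .\tag{6}
$$

At a good time, the $K_i$ together span $W_t^*$. Indeed, if they all annihilate $\delta Z$, then $O_i\delta Z=\alpha_iO_i\dot\Gamma$ for some scalars $\alpha_i$. By (G1), incidences that share a node or a hyperedge have the same $\alpha_i$. Connectivity gives $\delta Z\in\mathbb R\dot\Gamma$.

At this time, let $\mathfrak g$ be the Lie algebra generated by all $\beta_i\kappa$ with $\kappa\in K_i$. By (G2), no $K_i$ annihilates any $\beta_j$. The rank-one fact then shows that $\{\kappa:\beta_i\kappa\in\mathfrak g\}$ contains every $K_j$, so it equals $W_t^*$.

One-parameter subgroups generate the connected Lie group of the Lie algebra that they generate. Thus, for every $\kappa\in W_t^*$, the map $\exp(\beta_i\kappa)$ is a finite product of maps $\exp(\beta_j\kappa_j)$ with $\kappa_j\in K_j$. Successive narrow smooth pulses in (6) approximate this product as closely as desired, within an arbitrarily short time window.

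Controllability is unchanged by feedback and passes to the quotient. Transport all vectors to $W_0$ by the flow of $A_0$. The vectors $\beta_i(t)$, at good times $t\in(0,T)$, then span $W_0$. Choose a basis $b_1,\dots,b_q$ among them, at distinct times, with dual basis $b_l^*$. At the $l$th time, insert pulses approximating $\exp(-\Lambda b_lb_l^*)$. Since

$$
\prod_l\exp(-\Lambda b_lb_l^*)=e^{-\Lambda}I,
$$

the new monodromy can be made arbitrarily close to $e^{-\Lambda}$ times the old one. For large $\Lambda$, it is a contraction. The energy equation has derivative $-2\tau$ at $u=\tau$, so the direction normal to $\mathcal M$ also contracts. This proves (1).

*Step 5: MLP scores and Euler layers.* The orbit has a smooth local Lyapunov function. Take a small compact sublevel set $\mathcal N$ on which $\sigma_d\ge\delta>0$ and on whose boundary the function strictly decreases along the flow.

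The strict decrease holds in a collar of the boundary. It persists under small changes of $c$ and under changes of $\psi$ that are uniformly small on a compact set. LeakyReLU is a homeomorphism, and MLPs with a continuous nonpolynomial activation are uniformly dense in the continuous functions on a compact set [24]. So $\mathcal N$ is forward invariant for some MLP score and all nearby null components $c'$.

A sufficiently small Euler step decreases the Lyapunov function in the collar and cannot cross the collar from inside. It therefore also preserves $\mathcal N$. Taking $\mathcal U$ to be the set of $\phi c'+Z$ with $c'$ near $c$ and $Z\in\operatorname{int}\mathcal N$ proves (2).

If $r_\varepsilon=n-1$, Theorem 4 joins any two points of a component of $\mathcal M$ by a regular product. Step 3 can then start from a closed trajectory through the prescribed points, and all later perturbations are arbitrarily small. Given any input with $Z$ of rank $d$, use its own $c$ and $\tau=\|Z\|_F^2$. The resulting sets $\mathcal U$ come arbitrarily close to it. This proves (3). ∎

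## Appendix F. Proof of Theorem 6

*Locked levels.* Regard $B=B(a)$ as an operator on $\mathbb R^n$. The off-diagonal entries of $-B$ are nonnegative and supported on edges. In the standard basis of $\wedge^{k+1}\mathbb R^n$, an off-diagonal entry of the induced derivation moves one index along an edge. Its sign is $(-1)^p$, where $p$ is the number of other indices that it passes.

For a path in its natural order, $p=0$. For a cycle, $p\in\{0,k\}$. So $\wedge^{k+1}e^{-tB}$ preserves the nonnegative orthant for all $k$ on a path, and for even $k$ on a cycle.

For $k=n-2$, the Hodge star identifies $\wedge^{n-1}e^{-tB}$ with $\det(e^{-tB})e^{tB}$. On a bipartite graph, this matrix becomes nonnegative after the signs of one side are reversed.

In each case we have an orthant $\mathcal O$ that is invariant for all $a$. Now

$$
\wedge^{k+1}\mathbb R^n=\big(\phi\wedge(\wedge^kV)\big)\oplus\wedge^{k+1}V .
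$$

The top eigenspace of $\wedge^{k+1}e^{-B}$ lies in the first summand, since $B$ is positive definite on $V$. By Perron–Frobenius, it meets $\mathcal O\setminus\{0\}$. Hence $\{\omega\in\wedge^kV:\phi\wedge\omega\in\mathcal O\}$ is a nonzero invariant cone containing no line, and $k$ is locked.

*A test for unlocking.* A *flat* is a subspace $F$ spanned by generators. Let $\Pi_F$ be the orthogonal projection of $V$ onto $F^\perp$.

Suppose a product $\Pi$ of such projections has rank $k$ and $\operatorname{tr}\wedge^k\Pi<0$. We claim that $k$ is unlocked for all small $\varepsilon$.

Each $\Pi_F$ is a limit of maps $e^{-B(a)}$ with all $a_i>0$. After time is rescaled, any fixed product of such maps lies in $\mathcal S$ for small $\varepsilon$. If it is close enough to $\Pi$, its $k$th exterior power has a strictly dominant negative eigenvalue. But a map that preserves a closed convex cone with interior and without lines has its spectral radius as an eigenvalue. This proves the claim.

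In particular, suppose generators $h_1,\dots,h_p$ form a *negative cycle*:

$$
\langle h_1,h_2\rangle\langle h_2,h_3\rangle\cdots\langle h_p,h_1\rangle<0.\tag{7}
$$

If a flat $F$ is orthogonal to all of them, then $k=m-1-\dim F$ is unlocked for small $\varepsilon$. Indeed, the Hodge star of $F^\perp$ identifies $\wedge^k\Pi_{F+\mathbb Rh_l}$ with $h_lh_l^\top/\|h_l\|^2$. The product of these maps has negative trace by (7).

*Unlocked levels.* On a cycle, uniform attention gives $\lambda_k=\lambda_{k+1}$ for every odd $k\le m-1$. These levels are unlocked by Theorem 3.

A graph that is neither a path nor a cycle has a node with three neighbors. For each $4\le w\le n$, it therefore has a subtree on a set $U$ of $w$ nodes with at least three leaves $z_1,z_2,z_3$.

Each $F_l=V_{U\setminus\{z_l\}}$ is a flat and a hyperplane of $V_U$. Its normal $u_l$ in $V_U$ is the projection of $\mathbf 1_{z_l}$ onto $V_U$. For $l\ne l'$,

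$$
\langle u_l,u_{l'}\rangle=-\frac{\sqrt{d_{z_l}d_{z_{l'}}}}{\sum_{z\in U}d_z}<0 .
$$

The product $\Pi_{F_1}\Pi_{F_2}\Pi_{F_3}$ is the identity on $V_U^\perp$, which has dimension $n-w$. On $V_U$ it has rank one and negative trace. The test unlocks $k=n-w+1$, which covers $1\le k\le n-3$.

If the graph is not bipartite, orient the edges of an odd cycle consistently. Consecutive generators have negative inner products, so (7) holds. Taking $F=0$ unlocks $k=n-2$. ∎

## Appendix G. Proof of Theorem 7

By Theorem 6, we may assume that some hyperedge $e$ has at least three nodes. Let $\ell$ have least degree in $e$, and write $g_z=g_{(e,z)}$. We first find a negative cycle.

Suppose another node $u\in e$ has $d_u=d_\ell$, and take any third node $v\in e$. By (3), the inner products among $g_\ell,g_u,g_v$ are all negative, so (7) holds.

Otherwise, choose $u\in e\setminus\{\ell\}$. Since $d_u>d_\ell$, some $e'\in\mathcal E$ contains $u$ but not $\ell$. Put $h=g_{(e',u)}$ and $y=D^{-1/2}h$. Then $y_u>0$, $y_\ell=0$, and all other entries of $y$ are nonpositive. For $z\in e$,

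$$
\langle h,g_z\rangle=y_z-\frac1{|e|}\sum_{z'\in e}y_{z'} .
$$

This is positive at $u$. It is negative at a node $v\in e\setminus\{u,\ell\}$ where $y$ is smallest. The cycle $g_\ell,g_u,h,g_v$ therefore has signs $-,+,-,-$, and (7) holds.

In both cases the cycle is supported on at most $2\nu$ nodes. At most $2\nu d_{\max}$ hyperedges meet these nodes, and each spans fewer than $\nu$ dimensions. The generators of the other hyperedges are orthogonal to the cycle, and they span a space of dimension $j_0\ge m-2\nu^2d_{\max}$.

These generators provide flats of every dimension $0\le j\le j_0$. By Appendix F, all the levels $m-1-j$ are unlocked for small $\varepsilon$. Some block thus has size at least $j_0+2\ge n-2\nu^2d_{\max}$. ∎

## Appendix H. Proof of Theorem 8

Let $v,w$ be the private nodes, so that $d_v=d_w=2$. Write $g_z=g_{(e,z)}$ and $\nu=|e|$, and put

$$
x=g_v-g_w=(\mathbf 1_v-\mathbf 1_w)/\sqrt2,\qquad p=g_v+g_w .
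$$

The unit vector $x$ is orthogonal to $p$ and to every generator other than $g_v$ and $g_w$. Also

$$
g_vg_v^\top+g_wg_w^\top=\tfrac12(xx^\top+pp^\top),\qquad \|p\|^2\le1-2/\nu,
$$

where the inequality uses $d_z\ge2$. If $a_{(e,v)}=a_{(e,w)}=\alpha$, then $x$ is an eigenvector of $B(a)$ with eigenvalue $\alpha/2$. We move this eigenvalue across the whole spectrum.

*Below the spectrum.* Let $L'=L_H-g_vg_v^\top-g_wg_w^\top$, and let $y\in V\cap x^\perp$ be a unit vector. Since $p=-\sum_{z\in e\setminus\{v,w\}}g_z$, Cauchy–Schwarz gives $\langle p,y\rangle^2\le(\nu-2)\langle y,L'y\rangle$. Hence

$$
\lambda_H\le\langle y,L'y\rangle+\tfrac12\langle p,y\rangle^2\le\tfrac\nu2\langle y,L'y\rangle .
$$

Take $\alpha=\varepsilon/2$, and give every other incidence at a node $z$ the weight $1/d_z$. Then

$$
\langle y,By\rangle\ge\frac{2\lambda_H}{\nu d_{\max}}>\frac\varepsilon4=\frac\alpha2 .
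$$

*Above the spectrum.* Take $\alpha=1-\varepsilon/2$, and give every other incidence at $z$ the weight $\varepsilon/d_z\le\varepsilon/2$. We have $L_H\preceq I$, because subtracting the mean on a hyperedge does not increase a sum of squares. Therefore

$$
\langle y,By\rangle\le\frac\varepsilon2+\frac{1-\varepsilon}{2}\Big(1-\frac2\nu\Big)=\frac12-\frac{1-\varepsilon}{\nu}<\frac12-\frac\varepsilon4=\frac\alpha2 .
$$

Both weight vectors lie in the closure of $\mathcal A_\varepsilon$. Move each slightly toward uniform attention. They now lie in $\mathcal A_\varepsilon$, still have $a_{(e,v)}=a_{(e,w)}$, and still satisfy the strict inequalities.

Fix $1\le k\le m-1$. By continuity, at some point of the segment joining the two vectors, $\alpha/2$ equals the $k$th eigenvalue of $B$ on $V\cap x^\perp$. At that point $\lambda_k=\lambda_{k+1}$. By Theorem 3, no level is locked, and so $r_\varepsilon=n-1$. ∎
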